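# Earliest Arrival Flows on Graphs Close to Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an earliest arrival flow between any source and any sink can be computed exactly in time $O(m^3)$ on networks with $m$ arcs and treewidth at most two. More generally, time $m^{O(\ell+\log k)}$ suffices if deleting $\ell$ edges leaves treewidth at most two and there are $k$ terminals, namely sources with supplies and sinks without demands. For $\ell,k\le\sqrt m$, this exponent is optimal up to a constant factor among algorithms that output the flow explicitly.

**Keywords:** dynamic network flows, earliest arrival flows, earliest arrival transshipments, treewidth, successive shortest paths, polynomial algorithms

## 1 Introduction

In evacuation and transport planning, it matters not only how much can be moved through a network but also when it arrives. *Dynamic network flows* capture this by giving every arc a transit time. The model goes back to Ford and Fulkerson [10], who compute in polynomial time the largest amount of flow that can reach the sink by a given deadline. In an evacuation, however, the deadline is rarely known. One then wants an *earliest arrival flow*, a single flow that is optimal for all deadlines at once.

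Gale [11] proves that such a flow exists for one source and one sink. Minieka [15] and Wilkinson [23] obtain it from the successive shortest path algorithm, which takes exponentially many steps on the networks of Zadeh [24]. Disser and Skutella [7] give a simpler exponential family, whose graphs have treewidth three. They also show that computing the average arrival time of an earliest arrival flow is NP-hard. Hoppe and Tardos [14] provide a fully polynomial approximation scheme.

For several sources with supplies and one sink, the algorithm of Baumann and Skutella [3] is polynomial in the input plus output size, and Schlöter and Skutella [19] reduce the working memory to polynomial space. Neither result bounds the size of the output. If several sinks have demands, a solution need not exist (see [20]).

The closest earlier result is due to Ruzika, Sperber, and Steiner [17]. They consider two-terminal series-parallel digraphs with $n$ nodes and $m$ arcs in which the source and the sink are the two terminals of the composition. Building on Bein et al. [4], they find a temporally repeated earliest arrival flow in time $O(nm+m\log m)$. Booth and Tarjan [6] give a faster method for the underlying static problem, and Anapolska et al. [2] apply the greedy approach to peak costs. On these graphs no augmenting path cancels flow. This property can be lost as soon as a terminal is moved, a source is added, or an arc is inserted.

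**Our Contribution** We extend the polynomial solvability proved in [17] to all three situations and determine how the worst-case size of the solution grows. Let $k\ge2$ be the number of sources and sinks, where sources have supplies and sinks accept any amount. Let $\ell$ be the least number of edges whose deletion from the underlying simple graph leaves treewidth at most two.

1. For $\ell=0$, one source, and one sink, an earliest arrival flow consisting of at most $m(m+2)$ repeated paths is found in time $O(m^3)$. The directions of the arcs and the positions of the terminals are arbitrary (Theorem 1).
2. For every network, time $m^{O(\ell+\log k)}$ suffices. This is polynomial for fixed $\ell$ and $k$, and quasi-polynomial for fixed $\ell$ and any number of terminals (Theorem 2).
3. The quadratic number of paths is asymptotically optimal. For $\ell,k\le\sqrt m$, an explicit solution can have size $m^{\Omega(\ell+\log k)}$. The term $\log k$ is needed even on two-terminal series-parallel digraphs with one sink (Theorem 3).

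Our paths may traverse arcs backwards, which cannot be avoided in general (see [22]). On the instances of [17] they never do, and we do not improve the running time for those instances. The algorithms we use are those of [15], [23], and [3]. What is new is the bound on the number of their steps.

**Road Map** Section 2 fixes the model and states the results we rely on. Section 3 treats treewidth two with one source and one sink, and Section 4 the general case. The lower bounds follow in Section 5, and Section 6 concludes.

## 2 Preliminaries and Notation

Let $G=(N,A)$ be a directed graph with $m\ge2$ arcs and without loops or isolated nodes. Parallel arcs are allowed. Each arc $a$ has a positive integer capacity $u_a$ and a transit time $\tau_a\in\mathbb N_0$. The *underlying graph* has one undirected edge for each pair of adjacent nodes. We write $\ell(G)$ for the least number of its edges whose deletion leaves treewidth at most two, and we put $\mu:=2m+1$. Running times count arithmetic operations.

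A *dynamic flow* specifies the amount $x_a(\theta)\in[0,u_a]$ that enters arc $a$ at step $\theta\in\mathbb N_0$ and leaves it at step $\theta+\tau_a$, subject to flow conservation. We study two problems.

- Given a source $s$, a sink $t$, and a time horizon $T$, an *earliest arrival flow* maximizes the amount that has reached $t$ by step $\theta$, for all $\theta\le T$ simultaneously.
- Let $S^+$ and $S^-$ be disjoint sets of sources and sinks, with $k:=|S^+|+|S^-|$. Each source $v$ has a supply $b_v\in\mathbb N$ and can reach a sink. An *earliest arrival transshipment* sends all supplies to the sinks and maximizes, for all $\theta$ simultaneously, the total amount that has reached $S^-$ by step $\theta$. Here flow may wait in nodes.

A dynamic flow is given *explicitly* if it is listed as piecewise constant functions on the arcs, or as paths that are each used at a constant rate during one time interval.

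For $x\colon A\to\mathbb R$ with $0\le x\le u$, the *residual network* $G(x)$ contains the arc $+a=a$ if $x_a<u_a$, and the reversed arc $-a$, with negated cost, if $x_a>0$. Paths and cycles are simple and never contain both $+a$ and $-a$. The *state* of $a$ is *empty* if $x_a=0$, *full* if $x_a=u_a$, and *free* otherwise. The state of a set of arcs is the vector of their states. The state of $A$ determines $G(x)$.

Algorithm 1 is the successive shortest path algorithm with a fixed rule for breaking ties.

**Algorithm 1** Successive Shortest Paths (see [1])

**Input:** A network with arcs $a_1,\dots,a_M$, source $s$, and sink $t$.
**Output:** Pairs $(P_j,\gamma_j)$ for $j=1,\dots,J$.

1. $c_{a_i}:=4^M\tau_{a_i}+4^{i-1}$ for all $i$; $x^0:=0$; $j:=0$
2. **while** $G(x^j)$ contains an $s$-$t$-path **do**
3. &emsp; $j:=j+1$
4. &emsp; Let $P_j$ be an $s$-$t$-path of minimal $c$-cost in $G(x^{j-1})$
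5. &emsp; Let $\gamma_j$ be the smallest residual capacity on $P_j$
6. &emsp; Obtain $x^j$ from $x^{j-1}$ by sending $\gamma_j$ units along $P_j$
7. **end while**

A path of minimal $c$-cost also has minimal transit time. No nontrivial combination of the $c_a$ with coefficients in $\{0,\pm1,\pm2\}$ vanishes. Hence **no cycle has cost zero, and different paths between the same two nodes have different costs**. From now on, costs and distances refer to $c$.

We use two standard properties of the algorithm [1]: no $G(x^j)$ contains a negative cycle, and the distances from $s$ to any node and from any node to $t$ in $G(x^j)$ never decrease with $j$. Each augmentation changes the state of a bottleneck arc, so $P_{j+1}\neq P_j$. It follows that the costs of the $P_j$ increase strictly.

Let
$$V(\lambda):=\max\Big\{\lambda|x|-\sum_a\tau_ax_a \;:\; x\text{ is a static } s\text{-}t\text{-flow}\Big\},$$
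where $|x|$ is the flow value. This function is convex and piecewise linear, and its breakpoints are the transit times $\tau(P_j)$.

**Fact 1** ([10], [15], [23]). *For each $j$ with $\tau(P_j)\le T$, send $\gamma_j$ units along $P_j$ at each of the steps $0,\dots,T-\tau(P_j)$, where flow on a reversed arc cancels flow on the original arc. The result is an earliest arrival flow. By step $\theta\le T$ it delivers $V(\theta+1)$ units.*

For $U\subseteq S^+$, let $G^U$ arise from $G$ by adding a new source $s$ with arcs to $U$ and a new sink $t$ with arcs from $S^-$. The new arcs have transit time zero and a capacity larger than $\sum_{a\in A}u_a$. Let $V_U$ be the function $V$ of $G^U$.

**Fact 2** (Baumann and Skutella [3]). *In continuous time, let $p(\lambda)$ be the largest amount of supply that can reach $S^-$ by time $\lambda$. The time axis splits into at most $|S^+|+1$ intervals, on each of which $p=V_U+\sum_{v\in S^+\setminus U}b_v$ for some $U\subseteq S^+$. An earliest arrival transshipment can be computed in time strongly polynomial in the input size plus the number of breakpoints of $p$.*

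Fact 2 carries over to discrete time (see [9]). Since transit times are integral, integrating a continuous flow over unit intervals gives a discrete flow that delivers by step $\theta$ what the former delivers by time $\theta+1$. Every discrete flow arises in this way, so optimality is preserved. The number of pieces grows by at most a constant factor.

Finally, we need three combinatorial facts.

- A *2-tree* is built from one edge by repeatedly joining a new node to both ends of an existing edge. Every graph of treewidth at most two is a subgraph of a 2-tree [5]. By induction, the incidence graph of the edges and triangles of a 2-tree is a tree $\mathcal T$, and the edges and triangles containing a given node form a subtree of $\mathcal T$.
- For every node set $W$ in a graph of treewidth at most two, one can delete at most three nodes so that each remaining component contains at most $|W|/2$ nodes of $W$ [16].
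- A set family *shatters* a set $Z$ if every subset of $Z$ is the intersection of $Z$ with a member of the family. A family on $\nu$ elements that shatters no set of size four has at most $(\nu+1)^3$ members (Sauer [18], Shelah [21]).

## 3 Earliest arrival flows on graphs of treewidth two

We bound the number of augmentations by counting states. With Section 4 in mind, we allow flow to enter and leave at an arbitrary node set $Q$.

Call $x$ with $0\le x\le u$ *optimal* if $G(x)$ has no negative cycle. Flow conservation is not required, so the restriction of an optimal $x$ to a subgraph is optimal. A *$Q$-family* is a set $\mathcal X$ of optimal vectors such that the difference of any two satisfies flow conservation at all nodes outside $Q$.

For optimal $x,x'$ and $z:=x'-x$, call $+a$ *usable* if $z_a>0$, and $-a$ *usable* if $z_a<0$. If $a$ is free in both $x$ and $x'$, then both $+a$ and $-a$ are usable.

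**Lemma 1.** *Every nonempty closed walk of usable arcs traverses some arc in both directions.*

*Proof.* Otherwise the walk contains a cycle of usable arcs. This cycle lies in $G(x)$ and its reverse lies in $G(x')$. Neither has negative cost, so the cycle has cost zero, which is impossible. ∎

For the rest of this section, the underlying graph of $G$ is contained in a 2-tree with incidence tree $\mathcal T$. Take an edge $e=pq$ of the 2-tree and some of the *branches at $e$*, that is, components of $\mathcal T-e$. The arcs of $G$ lying on $e$ or on edges of these branches form a *bundle* $B$ with *poles* $p,q$. A bundle may be empty. The other nodes of these branches are *inner* nodes, and all arcs at an inner node belong to $B$. The *throughput* $y_B(x)$ is the net outflow of $x$ from $p$ on the arcs of $B$.

The next lemma is the familiar monotonicity of series-parallel networks (compare Duffin [8] and Granot and Veinott [12]).

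**Lemma 2.** *Let $\mathcal X$ be a $Q$-family, $z$ the difference of two members, and $B$ a bundle without inner nodes in $Q$. On $B$, the vector $z$ is a sum of flows on $p$-$q$-paths if $y_B(z)>0$, a sum of flows on $q$-$p$-paths if $y_B(z)<0$, and zero if $y_B(z)=0$. These paths traverse each arc $a$ in the direction given by the sign of $z_a$. On $\mathcal X$, the flow on each arc of $B$ is a monotone function of $y_B$.*

*Proof.* Direct the arcs according to the sign of $z$ and decompose $z$ on $B$ into paths and cycles. Lemma 1 excludes cycles, and $z$ is conserved at inner nodes. This proves the assertions about $z$.

For monotonicity, it suffices that all $p$-$q$-paths in $B$ through a given arc traverse it in the same direction. This is clear for arcs on $e$. Each branch starts with a triangle $pqw$ and consists of a bundle with poles $p,w$ and a bundle with poles $w,q$, which share only $w$. Different branches share only $p$ and $q$. The assertion follows by induction. ∎

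An arc whose flow is monotone in some parameter changes its state at most twice as that parameter grows. In particular, $B$ has at most $2|B|+1$ states on $\mathcal X$, and they are ordered by throughput.

Now consider a path $e_0,\Delta_1,e_1,\dots,\Delta_r,e_r$ in $\mathcal T$, with edges $e_i$ and triangles $\Delta_i$. Write $e_i=p_iq_i$ so that for each $i\ge1$ one of the following holds:

- $q_i=q_{i-1}$, and the third edge of $\Delta_i$ is $p_{i-1}p_i$;
- $p_i=p_{i-1}$, and the third edge of $\Delta_i$ is $q_{i-1}q_i$.

The *rail* $L_i$ is the bundle formed by this third edge and all branches at it that avoid $\Delta_i$. It is an *upper* rail in the first case and a *lower* rail in the second. Its throughput is measured in the direction of increasing index. For $0<i<r$, the *rung* $E_i$ is the bundle formed by $e_i$ and all branches at $e_i$ that avoid the path. Its throughput is measured from $p_i$ to $q_i$. The rails and rungs together form a *strip*. We call the strip *clean* if every node of $Q$ occurring in it belongs to $e_0$ or $e_r$.

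Let $\alpha_1$ and $\beta_1$ be the net outflows from $p_0$ and $q_0$ on the arcs of the strip. Define further linear functions of the flow by
$$\alpha_{i+1}:=\alpha_i-y_{E_i},\qquad \beta_{i+1}:=\beta_i+y_{E_i}\qquad(0<i<r).$$
Then $F:=\alpha_i+\beta_i$ does not depend on $i$. If the strip is clean and $z$ is the difference of two members of a $Q$-family, then
$$y_{L_i}(z)=\alpha_i(z)\ \text{ for upper rails},\qquad y_{L_i}(z)=\beta_i(z)\ \text{ for lower rails}.\tag{1}$$
For the first upper rail this follows from the definition of $\alpha_1$. For consecutive upper rails $L_i$ and $L_j$, the node $p_i=\dots=p_{j-1}$ is not in $Q$, and its arcs lie in $L_i,E_i,\dots,E_{j-1},L_j$. Conservation at this node carries (1) from $i$ to $j$. Lower rails are symmetric.

**Lemma 3.** *Let $\mathcal X$ be a $Q$-family, and consider a clean strip.*

*(a) Let $z$ be the difference of two members with $F(z)\ge0$, and let $i<j<i'$. If $\alpha_i(z)\ge0$ and $\alpha_{i'}(z)\ge0$, then $\alpha_j(z)\ge0$. The same holds for $\beta$.*

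*(b) Suppose that all members of $\mathcal X$ have the same state on the rails. Then the arcs of the rungs split into at most three classes such that, within each class, all flows are monotone functions of one real parameter. If $L_1$ and $L_r$ contain no arcs, then one class with parameter $F$ suffices.*

*Proof.* (a) Suppose $\alpha_j(z)<0$. Let $[j_1,j_2]$ be the maximal index interval containing $j$ on which $\alpha(z)$ is negative. Then $i<j_1\le j_2<i'$, and $\beta(z)=F(z)-\alpha(z)$ is positive on this interval. By maximality, $z$ has positive throughput on $E_{j_1-1}$ and negative throughput on $E_{j_2}$.

By (1) and Lemma 2, usable paths lead from $p_{j_1-1}$ through $E_{j_1-1}$ to $q_{j_1-1}$, along the lower rails to $q_{j_2}$, through $E_{j_2}$ to $p_{j_2}$, and back along the upper rails to $p_{j_1-1}$. This closed walk uses no arc twice, contradicting Lemma 1. The argument for $\beta$ is symmetric.

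(b) Call a rail *open* if its poles are joined by a path of free arcs, and *closed* otherwise. Let $z$ be the difference of two members. A rail arc with $z_a\ne0$ has the same state in both members and is therefore free. By Lemma 2, $z$ vanishes on closed rails. Thus (1) gives $\alpha_i(z)=0$ for a closed upper rail $L_i$ and $\alpha_i(z)=F(z)$ for a closed lower rail $L_i$.

The closed rails cut the sequence of rungs into groups. Two rungs of one group cannot have $z$-throughputs of opposite signs. Indeed, their usable paths and the free paths in the rails between them would form a closed walk contradicting Lemma 1. Hence, in a group $E_i,\dots,E_j$, the throughput of each rung is a nondecreasing function on $\mathcal X$ of the total throughput $\alpha_i-\alpha_{j+1}$.

If $L_i$ and $L_{j+1}$ are both closed, then $\alpha_i(z)-\alpha_{j+1}(z)=\varepsilon F(z)$, where $\varepsilon\in\{0,\pm1\}$ does not depend on $z$. By Lemma 2, all such groups together form one class with parameter $F$. Only the first and the last group can fail this condition, and each gets its own class if it does. If $L_1$ and $L_r$ contain no arcs, they are closed and no group fails. ∎

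**Theorem 1.** *Let the underlying graph of $G$ have treewidth at most two, and let $s\neq t$ be any two nodes. Then Algorithm 1 performs at most $m(m+2)$ augmentations. For any time horizon $T$, it yields an earliest arrival flow in time $O(m^3)$.*

*Proof.* Choose an edge of the 2-tree containing $s$ and join a new node $s^\circ$ to both its ends. Add a node $t^\circ$ for $t$ in the same way. Consider the strip from $e_0=ss^\circ$ to $e_r=tt^\circ$. It contains all arcs of $G$, it is clean for $Q=\{s,t\}$, and its first and last rails contain no arcs. Moreover, $F$ is the flow value.

The flows $x^0,\dots,x^J$ form a $Q$-family. Let $z=x^j-x^{j-1}$, so that $F(z)>0$. By (1), each of $\alpha_1(z),\beta_1(z),\alpha_r(z),\beta_r(z)$ equals $0$ or $F(z)$. Lemma 3(a) shows that $z$ has nonnegative throughput on every rail. By Lemma 2, the flow on each rail arc is therefore monotone in $j$.

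Let the rails contain $m_1$ arcs and the rungs $m_2=m-m_1$ arcs. The sequence $x^0,\dots,x^J$ splits into at most $2m_1+1$ stretches on which the state of the rails is constant. Within a stretch, the flow on each rung arc is monotone in $j$ by Lemma 3(b). Since each augmentation changes the state of some arc, a stretch contains at most $2m_2+1$ flows. Thus
$$J+1\le(2m_1+1)(2m_2+1)\le(m+1)^2.$$

Graphs of treewidth at most two are planar. With the usual nonnegative reduced costs, each shortest path is therefore found in time $O(m)$ [13]. Fact 1 completes the proof. ∎

## 4 Several terminals and additional edges

With more than two terminals, the flow on the rails need not be monotone. The number of states nevertheless remains polynomial as long as flow enters and leaves at only a few nodes.

**Lemma 4.** *Let $D$ be a subgraph of $G$ and $Q$ a nonempty set of its nodes. The members of a $Q$-family on $D$ have at most $\mu^{40|Q|+81\ell(D)}$ different states.*

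*Proof.* Assume first that $\ell(D)=0$, and embed the underlying graph of $D$ in a 2-tree.

> *Claim:* A clean strip has at most $\mu^9$ states.
>
> *Proof of claim:* Number the occurring states of each upper rail $0,1,2,\dots$ by increasing throughput. Encode a member $x$ by the set of all pairs $(L,i)$ such that $L$ is an upper rail, $i\geq1$, and the state of $x$ on $L$ has number at least $i$. At most $2m$ pairs occur in total.
>
> Suppose that four pairs are shattered. Of two pairs with the same rail, one implies the other, so the four rails are distinct. Order them along the strip. Some member $x'$ contains exactly the first and third of these pairs, and some member $x$ exactly the second and fourth. For $z=x'-x$, the values $\alpha_i(z)$ at the four rails have signs $+,-,+,-$. If $F(z)\ge0$, the first three contradict Lemma 3(a). Otherwise the last three contradict Lemma 3(a) for $-z$.
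>
> By the bound of Sauer and Shelah, the upper rails have at most $\mu^3$ joint states. The same holds for the lower rails. Once both are fixed, Lemma 3(b) leaves at most $\mu^3$ states for the rungs.

For every node of $Q$, mark an edge of the 2-tree containing it. Let $\mathcal S$ be the smallest subtree of $\mathcal T$ containing the marked edges. Fewer than $|Q|$ members of $\mathcal S$ have degree at least three in $\mathcal S$. If such a member is an edge, mark it, and if it is a triangle, mark its three edges. At most $4|Q|$ edges are now marked.

The marked edges cut $\mathcal S$ into triangles of degree three and fewer than $4|Q|$ paths. Each path defines a strip. Each marked edge, together with the branches at it that avoid $\mathcal S$, defines a bundle. Every arc of $D$ lies in one of these strips or bundles. Since the occurrences of a node form a subtree of $\mathcal T$, the strips are clean and the bundles have no inner node in $Q$. The claim and Lemma 2 give at most $\mu^{36|Q|}\mu^{4|Q|}$ states.

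In general, delete $\ell(D)$ suitable edges and add their ends to $Q$. The remaining arcs have at most $\mu^{40(|Q|+2\ell(D))}$ states. The arcs on one deleted edge, taken by themselves, form a bundle without inner nodes and so have at most $\mu$ states. ∎

Taking all terminals as $Q$ would give an exponent linear in $k$. To obtain $\log k$, we show that a run of Algorithm 1 splits into few periods, in each of which only few terminals are used.

**Theorem 2.** *Let $G$ be a network with $k$ terminals, and let $\ell=\ell(G)$. For every $U\subseteq S^+$, Algorithm 1 performs $m^{O(\ell+\log k)}$ augmentations on $G^U$. An earliest arrival transshipment can be computed in time $m^{O(\ell+\log k)}$. For one source and one sink, an earliest arrival flow can be computed in time $m^{O(\ell+1)}$.*

*Proof.* Consider the run on $G^U$, and recall that $s,t\notin N$. For $R\subseteq N$, let $\partial R$ be the set of nodes of $N\setminus R$ adjacent to $R$. Let $G_R$ consist of the arcs of $G$ with at least one end in $R$.

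If the second node of $P_j$ lies in $R$, the *$R$-prefix* of $P_j$ is its subpath from $s$ to the first later node outside $R$. If the last but one node lies in $R$, the *$R$-suffix* is defined symmetrically. Let $\sigma(R)$ be the number of distinct $R$-prefixes plus the number of distinct $R$-suffixes in the whole run. Then $\sigma(N)=2J$, and $\sigma(R)=0$ if $R$ contains no terminal.

> *Claim:* Let $X\subseteq R$, and let $R_1,R_2,\dots$ be the node sets of the components of the underlying graph on $R\setminus X$. Then
> $$\sigma(R)\le\mu^{O(|X|+|\partial R|+\ell(G_R)+1)}\Big(1+\sum_i\sigma(R_i)\Big).$$
>
> *Proof of claim:* Put $Y:=X\cup\partial R\cup\{s,t\}$. Cut each $R$-prefix at its first node in $Y$ after $s$, and call the initial part a *short prefix*. It is either an arc from $s$ to $X$ or an $R_i$-prefix for some $i$. Define *short suffixes* symmetrically. There are at most $|X|+\sum_i\sigma(R_i)$ distinct short prefixes and suffixes.
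>
> Divide $1,\dots,J$ into *periods* by starting a new period whenever a short prefix or suffix occurs for the first time. There are at most $1+|X|+\sum_i\sigma(R_i)$ periods.
>
> Within a period, at most one distinct short prefix ends in any given node $v\in Y$. To see this, let $j<j'$ lie in one period, and let the short prefixes of $P_j$ and $P_{j'}$ both end in $v$. The latter first occurred at some index $j_0\le j$. The distance from $s$ to $v$ is the same in iterations $j_0$ and $j'$. Since it never decreases, it has this value in iteration $j$ as well. The two short prefixes thus have equal cost and coincide. Distances to $t$ give the corresponding statement for short suffixes.
>
> Let $Z$ be the set of nodes of $R$ that are the second or the last but one node of a path in the period. We have shown $|Z|\le2|Y|$. If $Z$ is empty, the period contributes nothing. Otherwise put $Q:=Z\cup\partial R$. During the period, the flow on arcs between $R\setminus Z$ and $\{s,t\}$ does not change. Hence the restrictions of the flows $x^{j-1}$ to $G_R$, for $j$ in the period, form a $Q$-family. By Lemma 4, they have $\mu^{O(|Y|+\ell(G_R))}$ states.
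>
> An $R$-prefix consists of an arc $(s,v)$ with $v\in Z$, a shortest path from $v$ to some $w\in Q$ in the residual network of $G_R$, and the arc $(w,t)$ if $w\in R$. Shortest paths are unique, so the prefix is determined by $v$, $w$, and the state of $G_R$. The same applies to suffixes. Each period therefore contributes at most $2|Q|^2\mu^{O(|Y|+\ell(G_R))}$ to $\sigma(R)$. Multiplying by the number of periods proves the claim.

Apply the claim first to $R=N$, taking for $X$ the ends of $\ell$ edges whose deletion leaves treewidth at most two. The resulting components form level $0$. Each of them satisfies $|\partial R|\le2\ell$ and $\ell(G_R)=0$, and the latter property passes to subsets.

Let $R$ be a set on level $i$. In the underlying graph of $G_R$, choose a set $X'$ of at most three nodes whose deletion leaves at most half of $\partial R$ in each component. Choose $X''$ in the same way for the terminals in $R$. Apply the claim with $X:=(X'\cup X'')\cap R$, and put the resulting components on level $i+1$.

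Such a component $R'$ is connected and avoids $X'\cup X''$. It therefore contains at most half of the terminals of $R$. The nodes of $\partial R'$ outside $X'\cup X''$ belong to $\partial R$ and lie in the same component of $G_R-X'$ as $R'$. Hence $|\partial R'|\le|\partial R|/2+6$. By induction, a set on level $i$ contains at most $k/2^i$ terminals and satisfies $|\partial R|\le2\ell/2^i+12$.

Let $\sigma_i$ be the largest value of $\sigma$ on level $i$, or zero if that level is empty. At most $k$ sets on a level contain a terminal, so
$$2J\le\mu^{O(\ell+1)}(1+k\sigma_0),\qquad \sigma_i\le\mu^{O(\ell/2^i+1)}(1+k\sigma_{i+1}).$$
Moreover, $\sigma_i=0$ for $i>\log_2k$, and $k<\mu$. Summing the exponents gives $J\le m^{O(\ell+\log k)}$.

Thus every function $V_U$ has $m^{O(\ell+\log k)}$ breakpoints. By Fact 2, the same bound holds for the number of breakpoints of $p$, and hence for the time needed to compute an earliest arrival transshipment. For one source and one sink, take $k=2$ and use Fact 1. ∎

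The deleted edges and the separators occur only in the analysis. The algorithms do not have to find them.

## 5 Lower bounds

The *arrival rate* of a dynamic flow is the amount that reaches the sinks in one step. An explicit description of the flow has size at least proportional to the number of changes of this rate. By Fact 1, the arrival rate of an earliest arrival flow changes at every positive breakpoint of $V$ if $T$ is large enough. The same holds for transshipments and $V_{S^+}$ if the supplies are so large that none can run out before the last breakpoint has passed.

The first construction below uses the nested graph of Disser and Skutella [7], with each arc replaced by $K$ parallel arcs.

**Theorem 3.** *Let $K\ge2$, $\ell\ge0$, and $h\ge1$ be integers.*

*(a) There is an instance with one source, one sink, $(4\ell+5)K$ arcs, and $\ell(G)\le\ell$ in which the arrival rate of every earliest arrival flow changes at least $K^{\ell+2}$ times.*

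*(b) Let $k=2^{h+1}$. There is an instance on a two-terminal series-parallel digraph with $k-1$ sources, one sink, and at most $(K+3)k$ arcs in which the arrival rate of every earliest arrival transshipment changes at least $K^h/2$ times.*

*All numbers in these instances have length polynomial in the number of arcs.*

*Proof.* We call $\lambda\cdot(\text{inflow of }t)-\sum_a\tau_ax_a$ the *profit* of a static flow $x$.

(a) Scaling all transit times or all capacities preserves the number of breakpoints, so we may work with rational data. Let $D$ be an acyclic network with source $s'$, sink $t'$, and positive transit times, whose function $V_D$ has $\nu$ breakpoints. Scale $D$ so that its transit times sum to less than $1$ and its maximum flow value is at most $1$. All breakpoints of $V_D$ then lie in $(0,1)$.

Form $D^+$ by adding a new source $s$, a new sink $t$, and, for each $i=1,\dots,K$, four arcs of capacity one:

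| arc | $(s,s')$ | $(s',t)$ | $(s,t')$ | $(t',t)$ |
|---|---|---|---|---|
| transit time | $2i$ | $2i$ | $2i+1$ | $2i-1$ |

Let $\varphi(\lambda)$ and $\psi(\lambda)$ be the $K$-th and the $(K+1)$-th largest of the $2K$ numbers
$$2i,\quad\lambda-2i\qquad(i=1,\dots,K).\tag{2}$$
Suppose that $y\in[0,1]$ units pass through $D$. Up to a constant, the profit of the new arcs at $s'$ is $2i$ per unit of *unused* capacity on the $i$-th arc $(s,s')$, plus $\lambda-2i$ per unit of flow on the $i$-th arc $(s',t)$. By conservation, these $2K$ amounts sum to $K-y$. Choosing them greedily gives the best profit, which is $W_1(\lambda)-y\varphi(\lambda)$.

At $t'$, all coefficients are larger by one and the amounts sum to $K+y$. The best profit there is $W_2(\lambda)+y(\psi(\lambda)+1)$. Up to constants, both $W_1$ and $W_2$ equal the sum of the $K$ largest numbers in (2). Maximizing over the flow in $D$ yields
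$$V_{D^+}(\lambda)=W_1(\lambda)+W_2(\lambda)+V_D\big(1-\varphi(\lambda)+\psi(\lambda)\big).$$

The order of the numbers (2) changes only at even integers $\lambda$. So $W_1,W_2,\varphi,\psi$ are affine between consecutive even integers. Counting in (2) gives
$$\varphi(4j)=\psi(4j)=2j\quad(1\le j\le K),\qquad \varphi(4j+2)=2j+2,\ \ \psi(4j+2)=2j\quad(1\le j<K).$$
Thus the argument of $V_D$ runs affinely through $[-1,1]$ on each of the $2K-2$ intervals between consecutive even integers in $[4,4K]$. Hence $V_{D^+}$ has at least $(2K-2)\nu\ge K\nu$ breakpoints.

Start with $K$ parallel arcs of capacity one and transit times $1,\dots,K$, and apply the construction $\ell+1$ times. This gives $(4\ell+5)K$ arcs and at least $K^{\ell+2}$ breakpoints. Each round adds $O(\log K)$ bits to the numbers. Deleting the edge $st'$ of each of the first $\ell$ rounds makes the network built in these rounds two-terminal series-parallel. The last round adds two nodes adjacent only to its two terminals, which keeps the treewidth at most two.

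(b) We construct networks $H_h$ with source $s$, sink $t$, and a *root* node. Let $V_h(\lambda,y)$ be the maximal profit when $y$ additional units are injected at the root.

> *Claim:* For every $h\ge0$ there are a network $H_h$, an integer $\Lambda_h$, and a continuous piecewise linear function $g_h\ge1$ on $[\Lambda_h,\infty)$ such that
> $$V_h(\lambda,y)=V_h(\lambda,0)+y\,g_h(\lambda)\qquad(\lambda\ge\Lambda_h,\ 0\le y\le1).$$
> The function $g_h$ has slopes $0$ and $1$ only. It has at least $(2K-1)^h$ breakpoints, all at integers larger than $\Lambda_h$.
>
> *Proof of claim:* The network $H_0$ has a root $\rho$ and arcs $(s,\rho)$ and $(\rho,t)$ of capacity one, with transit times $2$ and $0$. Here $g_0(\lambda)=\min\{\lambda,2\}$ and $\Lambda_0=1$.
>
> For $H_{h+1}$, take two copies of $H_h$ sharing $s$ and $t$. Multiply their transit times by $2K$ and their capacities by $K$. In the second copy, add $K$ to the transit time of every arc leaving $s$ or entering $t$. This has the effect of lowering $\lambda$ by $2K$ and refunding $K$ per injected unit. For $\lambda\ge\Lambda_{h+1}:=2K(\Lambda_h+1)$, the two copies therefore accept up to $K$ injected units each, at a profit per unit of
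> $$f_1(\lambda)=2K\,g_h\big(\lambda/(2K)\big)\quad\text{and}\quad f_2(\lambda)=f_1(\lambda-2K)+K.$$
> Add a new root $\rho$ with $K$ arcs to each old root, of capacity one and transit times $1,\dots,K$. Add an arc $(s,\rho)$ of capacity $K-1$ and transit time zero.
>
> The arcs leaving $\rho$ offer the profits $f_1-i$ and $f_2-i$ per unit, for $i=1,\dots,K$. All of these are at least $K$. So it is optimal to fill $(s,\rho)$ and to send the $K-1+y$ units at $\rho$ along the most profitable arcs. The required identity thus holds with $g_{h+1}$ equal to the $K$-th largest of these $2K$ profits.
>
> Put $d:=f_1-f_2$. For an integer $\nu>\Lambda_h$, the value $d(2K\nu)$ is $K$ or $-K$ according to whether $g_h$ has slope $1$ or $0$ on $[\nu-1,\nu]$. Between consecutive multiples of $2K$, both $f_1$ and $f_2$ are affine and $d$ has slope $0$ or $\pm1$. The order of the profits therefore changes only at integers, and all breakpoints of $g_{h+1}$ are integral.
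>
> Let $\nu$ be a breakpoint of $g_h$. On $[2K\nu,2K(\nu+1)]$, the slopes of $f_1$ and $f_2$ differ and $d$ runs through $[-K,K]$. Let $j<d<j+1$ for an integer $j$ with $-K\le j<K$. Counting the larger profits shows that
> $$g_{h+1}=\begin{cases}f_1-(K+j+1)/2&\text{if }K+j\text{ is odd},\\ f_2-(K-j)/2&\text{if }K+j\text{ is even}.\end{cases}$$
> Hence $g_{h+1}$ has $2K-1$ breakpoints inside this interval, which proves the claim.

Let $h\ge1$. Since the slopes of $g_h$ alternate, it has at least $(K-1)(2K-1)^{h-1}\ge K^h/2$ breakpoints at which the slope decreases. The function $V_h(\cdot,1)$ is convex. Each of these points is therefore a breakpoint of $V_h(\cdot,0)=V_h(\cdot,1)-g_h$.

The $k-1$ nodes of $H_h$ other than $s$ and $t$ form a binary tree. Delete $s$ and replace each arc $(s,v)$ by an arc $(s_v,v)$ with the same data, where $s_v$ is a new source. For each tree node $v$ other than the root, add an arc of capacity one and transit time zero from the parent of $v$ to $s_v$. The path through $s_v$ is then parallel to the $K$ arcs from the parent to $v$. The result is two-terminal series-parallel, from the source at the root to $t$, and has at most $(K+3)k$ arcs.

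Arcs entering a source do not affect $V_{S^+}$, since each path can be shortened to start at its last source. Thus $V_{S^+}=V_h(\cdot,0)$, and sufficiently large supplies give the required instance. All numbers can be chosen with $O(h\log K)$ bits. ∎

For $\ell=0$, part (a) shows that the quadratic bound of Theorem 1 is tight up to a constant factor. Now let $m$ be large and $\ell,k\le\sqrt m$. Choose $K=\Theta(\sqrt m)$, round $k$ down to a power of two, and take the better of the two constructions, or the first if $k<4$. This gives an instance with at most $m$ arcs, at most $k$ terminals, and $\ell(G)\le\ell$ whose arrival rate changes $m^{\Omega(\ell+\log k)}$ times, matching Theorem 2. In particular, with arbitrarily many sources, the worst-case size of an explicit solution on series-parallel graphs is $m^{\Theta(\log m)}$.

## 6 Conclusion

Earliest arrival flows remain computable in polynomial time well outside the class on which the greedy algorithm works. For one source and one sink, quadratically many augmentations suffice on all networks of treewidth at most two, whereas treewidth three allows exponentially many. With $k$ terminals and $\ell$ additional edges, the problem can be solved in time $m^{O(\ell+\log k)}$. For explicit solutions and $\ell,k\le\sqrt m$, this exponent has the right order. We have not optimized its constant factor, and we leave open whether the exponents $\ell+2$ and $\log_2k-1$ of Theorem 3 are optimal up to an additive constant.
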